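# JIU: A Jump-Based Approach for Incrementally Updating Logistic Regression Models Without Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** PrIU (Wu, Tannen and Davidson, SIGMOD 2020) updates a logistic regression model after a deletion by replaying a linearized copy of stochastic gradient descent. Its main theorem bounds the resulting bias by the square of the deletion rate. The bound needs strong convexity, and the update visits every training iteration. We present JIU, whose output has exactly zero bias and any prescribed root mean square error $\epsilon$. The guarantee holds for every dataset with bounded features, every sequence of mini-batches and every deleted set, with or without regularization. The cache does not depend on $\epsilon$, and the update time is polylogarithmic in the length $N$ of the training run. The time grows as $e^{O(M)}\epsilon^{-2}$, where $M$ is the total step size spent on the deleted samples. Under the Strong Exponential Time Hypothesis, neither $e^{o(M)}$ nor $\epsilon^{-o(1)}$ is possible. We also show that, for a fixed mini-batch size, the bias of PrIU can be linear in the deletion rate.

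**Keywords:** incremental model maintenance, deletion propagation, fine-grained complexity

## 1 Introduction

Seen from a database, a trained model is a *materialized view* of its training set, and removing training samples is a view maintenance problem. We study this problem for binary and multinomial logistic regression trained by mini-batch stochastic gradient descent (mb-SGD). The target is the model that retraining would produce from the same initial point and the same mini-batches, with the removed samples skipped. Data cleaning and model debugging ask for this model repeatedly, for many different subsets.

Wu, Tannen and Davidson [29] proposed PrIU for this task. It replaces the sigmoid by a piecewise linear function with mesh $\Delta x$, caches the linearized iterations, and replays them without the removed samples. Suppose that $\Delta n$ of the $n$ samples are removed, and put $\rho=\Delta n/n$. Their main accuracy result, Theorem 4, compares the updated parameters $\mathbf w_{LU}$ with the retrained parameters $\mathbf w_{RU}$:

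$$\big\|\mathbb E(\mathbf w_{LU}^{(t)}-\mathbf w_{RU}^{(t)})\big\|\le O(\rho\,\Delta x)+O(\rho^2)+O((\Delta x)^2).\tag{1}$$

Three limits remain. No amount of update time reduces the term $\rho^2$. The constants blow up as the regularization rate $\lambda$ tends to zero. Finally, the update takes time at least linear in the number $\tau$ of iterations.

We remove all three. Let $m$ be the number of parameters, $B$ the mini-batch size, and $N=\tau B$. Let $M$ be the sum of $\eta_t/B$ over all occurrences of removed samples in training, where $\eta_t$ is the learning rate. Our algorithm JIU (jump-based incremental update) returns an *unbiased* estimate of the retrained model, so the left side of (1) becomes zero. It reaches root mean square error $\epsilon$ in expected time

$$O\big(m\,\Delta n+K(1+M)^9\,\epsilon^{-2}(m^2+\Delta n)\log^3N\big),\qquad K\le\min\{e^{2M},\,1+1/\lambda\}.$$

For small deletions the error is also of second order. Take one pass of unregularized SGD with $B=1$ and learning rate $n^{-1/2}$, and remove any $\Delta n\le\sqrt n$ samples. For every $s\ge1$, JIU has error $O(\Delta n^2/(n\sqrt s))$ and takes expected time $O(m\Delta n+s(m^2+\Delta n)\log^3n)$. Bound (1) says nothing in this case.

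**Connection to provenance.** Provenance [11] records how an output depends on its inputs, so that a deletion can be propagated without recomputation. PrIU records one linear map per iteration. We record products of these maps over dyadic ranges of iterations, together with the first-order contribution of each sample. The products have a second use, since they show where the linearization is inaccurate.

**Approach.** We follow the difference between the retrained and the original parameters. Linearized training contracts this difference. For the logistic loss, the linearization error of an iteration is controlled by the squared norm that the difference loses in that iteration. These losses telescope. We can therefore sample iterations in proportion to their losses by binary search in the cache, and correct the linearization only at the sampled iterations. We call each correction a *jump*.

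**Challenges.** A jump adds noise, the noise is later contracted, and this contraction triggers more jumps. We must show that this feedback dies out, without a lower bound on the curvature and however long training lasts. We must also keep the second-order accuracy of (1) without visiting every occurrence of a removed sample.

**Contributions.**

1. An update algorithm with zero bias and arbitrarily small error, whose time is polylogarithmic in $N$ and which needs no strong convexity (Theorem 5 and Corollary 6).
2. A cache that is built in time $O(Nm^2)$ and serves all deleted sets and all accuracies (Theorem 4).
3. Conditional lower bounds showing that exponential dependence on $M$, linear dependence on $K$ and polynomial dependence on $1/\epsilon$ are each necessary (Theorem 7).
4. An example showing that (1) fails for PrIU when the mini-batch size is fixed (Theorem 1).

Sections 2 and 3 cover earlier work and the setting. Section 4 defines and analyzes the jump process, Section 5 implements it, and Section 6 gives the lower bounds. Section 7 concludes. All proofs are in the appendix.

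We know of no earlier method that reaches arbitrary accuracy for this problem in time polylogarithmic in $N$, for general learning rates, without assuming strong convexity or stability.

## 2 Related work

*Incremental model maintenance.* After PrIU, DeltaGrad [28] replayed the cached trajectory with quasi-Newton corrections and periodic exact gradients. It still visits every iteration. First-order expansions along the trajectory appear in [14, 17, 21]. In particular, Qiao et al. [21] store one vector per sample and delete by adding vectors. This is fast, but the error cannot be reduced at update time. Our vectors $v_i$ are a version of theirs. Ullah and Arora [26] obtain exact deletion in distribution by designing the learner for that purpose, whereas we leave the learner unchanged.

*Updating a minimizer.* Influence functions [19] and Newton steps [13, 24] approximate the minimizer of the retained objective. Higher-order expansions [10], repeated Newton steps [20] and variance-reduced gradient steps [27] refine this approach. These methods rely on a global or local lower bound on the curvature. They do not track an SGD run that has not converged.

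*Sketching a learning algorithm.* The closest result is that of Gunn [12]. It predicts the outcome of retraining to any accuracy $\epsilon$, for general arithmetic circuits, without replaying training. It assumes a stability condition, namely decay of the Frobenius norms of the Taylor coefficients with respect to the sample weights. Its precomputation and storage are $\tilde O(\epsilon^{-2})$ times those of training. Our class of learners is much narrower. Within that class we need no stability assumption, the estimate is unbiased, and the cache is independent of $\epsilon$.

*Monte Carlo methods.* We borrow several tools. Timing jumps by the decay of a squared norm is the idea of the quantum jump method [9]. Subsampling around a reference point appears in [7, 18], and leverage score sampling in [25]. We also use the self-concordance of the logistic loss [5], the nonexpansiveness of gradient steps [15], the metric median trick [16] and randomized multilevel debiasing [4, 22].

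*Fine-grained hardness.* Our reductions start from Rubinstein's theorem on approximate nearest neighbors [23]; see also [8]. Related reductions are known for kernel methods [6] and softmax attention [3]. Recovering a histogram of distances by inverting a structured matrix comes from [1, 2].

## 3 Preliminaries

Norms are Euclidean or spectral, and $\|x\|_Q^2=x^TQx$. We write $\operatorname{avg}$ for an average, with the empty average equal to zero. Sample $i$ has a $C^3$ loss $\ell_i:\mathbb R^m\to\mathbb R$. We assume that, for some $\beta\in(0,1]$ and all $w,x,v$,

$$\|\nabla\ell_i(w)\|\le1,\qquad 0\preceq\nabla^2\ell_i(w)\preceq\beta I,\qquad|\nabla^3\ell_i(w)[x,x,v]|\le\|v\|\,x^T\nabla^2\ell_i(w)x.\tag{2}$$

A gradient or a Hessian-vector product takes time $O(m)$. As in [29], time counts operations on real numbers.

Binary logistic regression has $\ell_i(w)=\ln(1+e^{-w^T\phi_i})$, where $\phi_i$ is the feature vector times the label. Thus $\nabla\ell_i(w)=-f(w^T\phi_i)\phi_i$ with $f(a)=1/(1+e^a)$. We call $w^T\phi_i$ the margin. Since $|f''|\le|f'|\le1/4$, condition (2) holds with $\beta=1/4$ when $\|\phi_i\|\le1$.

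Multinomial logistic regression satisfies (2) with $\beta=1/2$ when the features have norm at most $1/\sqrt2$. To see this, let $\xi$ and $\zeta$ be the changes of the logits in directions $x$ and $v$, viewed as random variables under the softmax distribution. The second derivative is $\operatorname{Var}\xi$, the third is $\mathbb E[(\xi-\mathbb E\xi)^2(\zeta-\mathbb E\zeta)]$, and $\max\zeta-\min\zeta\le\|v\|$. Other bounds on the features reduce to these by rescaling.

Fix $\lambda\ge0$, an initial point $w_0$, learning rates $0<\eta_t\le1/(\beta+\lambda)$, and arbitrary mini-batches $\mathcal B_0,\dots,\mathcal B_{\tau-1}$ of size $B$, with $N=\tau B\ge2$. Let $\mathcal R$ be the set of removed samples. Training and retraining are

$$\begin{aligned}w_{t+1}&=(1-\eta_t\lambda)w_t-\eta_t\operatorname*{avg}_{i\in\mathcal B_t}\nabla\ell_i(w_t),\\ u_{t+1}&=(1-\eta_t\lambda)u_t-\eta_t\operatorname*{avg}_{i\in\mathcal B_t\setminus\mathcal R}\nabla\ell_i(u_t),\qquad u_0=w_0.\end{aligned}\tag{3}$$

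These are $\mathbf w^{(t)}$ and $\mathbf w^{(t)}_{RU}$ in [29]. Our target is $u_\tau$. An earlier iterate is handled by applying the results to a prefix of the run. Samples that occur in no mini-batch are not stored.

Let $k_t=|\mathcal B_t\cap\mathcal R|$ and $a_t=\eta_tk_t/B$. Let $\kappa_t=(k_t-1)/(B-1)$ if $k_t\ge2$, and $\kappa_t=0$ otherwise. With the discount factors $\omega_t=\prod_{j=t}^{\tau-1}(1-\eta_j\lambda/8)$, define

$$M=\sum_ta_t,\qquad\mu=\sum_t\omega_{t+1}a_t,\qquad\kappa^2=\frac1\mu\sum_t\omega_{t+1}a_t\kappa_t^2.\tag{4}$$

We call $M$ the *deleted mass* and $\mu\le M$ the *discounted mass*. We assume $\mu>0$, since otherwise $u_\tau=w_\tau$. The number $\kappa\le1$ measures how often removed samples share a mini-batch. It is zero when $B=1$ and at most $\rho$ when $B=n$.

Appendix A.2 shows that $\|u_t-w_t\|\le2\min\{M,1/\lambda\}$. The algorithm uses a number $D$, and two numbers derived from it, such that

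$$\max_t\|u_t-w_t\|\le D\le2\min\{M,1/\lambda\},\qquad\bar D=1+D,\qquad K=\min\{e^D,1+1/\lambda\}.\tag{5}$$

Here $1/0=\infty$. By default $D=2\min\{M,1/\lambda\}$. A smaller valid bound may be supplied if one is known.

## 4 Iteration models

We first separate the part of retraining that can be cached from the rest. We then replace the rest by random jumps, and bound their number and their error.

### 4.1 Provenance of the update rule

For $i\in\mathcal B_t$, put $Q_{t,i}=\nabla^2\ell_i(w_t)+\lambda I$, and let $Q_t$ be the average of these matrices. Define

$$A_t=I-\eta_tQ_t,\qquad P_t=A_{\tau-1}\cdots A_t,\qquad q_t(x)=\eta_t\|x\|_{Q_t}^2,$$

with $P_\tau=I$. The linearization error of one sample is

$$r_{t,i}(x)=\nabla\ell_i(w_t+x)-\nabla\ell_i(w_t)-\nabla^2\ell_i(w_t)x.$$

One retraining step maps $w_t+x$ to $w_{t+1}+F_t(x)$, where

$$\begin{gathered}F_t(x)=A_tx+r_t(x)+b_t(x),\qquad r_t(x)=-\eta_t\operatorname*{avg}_{i\in\mathcal B_t}r_{t,i}(x),\\ b_t(x)=a_t\Big(\operatorname*{avg}_{i\in\mathcal B_t\cap\mathcal R}\nabla\ell_i(w_t+x)-\operatorname*{avg}_{j\in\mathcal B_t\setminus\mathcal R}\nabla\ell_j(w_t+x)\Big).\end{gathered}\tag{6}$$

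Hence $d_t=u_t-w_t$ satisfies $d_0=0$ and $d_{t+1}=F_t(d_t)$. The matrices $A_t$ do not depend on $\mathcal R$. Neither do the first-order contributions

$$v_i=\sum_{t:\,i\in\mathcal B_t}\frac{\eta_t}BP_{t+1}\Big(\nabla\ell_i(w_t)-\operatorname*{avg}_{j\in\mathcal B_t\setminus\{i\}}\nabla\ell_j(w_t)\Big).\tag{7}$$

### 4.2 Linearization with jumps

As $\Delta x\to0$, PrIU amounts to dropping the errors $r_{t,i}$. This costs more than (1) states.

**Theorem 1.** *There are binary logistic regression instances with $m=1$, $\tau=B=2$, $\eta_t=1$, $\lambda=1/2$, $\Delta n=1$ and independent uniformly random mini-batches on which PrIU satisfies $\|\mathbb E(\mathbf w^{(\tau)}_{LU}-\mathbf w^{(\tau)}_{RU})\|\ge\rho/200$, for all large $n$ and all $\Delta x\le1/n$.*

The proof of (1) in [29] replaces $\mathbb E\|d_t\|^2$ by the square of a bound on $\mathbb E\|d_t\|$. That step is valid for full-batch gradient descent, but not for random mini-batches.

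We keep the errors $r_{t,i}$ and sample them. Fix a rate $\sigma\ge1$, and define

$$D_t=\min\{D,2\mu/\omega_t\},\qquad\psi_t(x)=\omega_t^2\|x\|^2-\omega_{t+1}^2\|A_tx\|^2.\tag{8}$$

Lemma 9 shows that $\psi_t(x)$ is within a factor 2 of $\omega_{t+1}^2q_t(x)$. Let $t_0$ be the largest $t\le\tau$ with $\omega_t\le2\mu\sqrt{K/\sigma}$, or $t_0=0$ if there is none.

A *run* starts from $X_{t_0}=Z_{t_0}=0$. At iteration $t\ge t_0$, given $X_t=x$, it draws two independent Poisson numbers of independent jumps. Each jump is a pair of vectors $(J,J')$.

* **Deletion jumps.** Their mean number is $\sigma\omega_{t+1}a_t/\mu$. Each draws $i\in\mathcal B_t\cap\mathcal R$ and $j\in\mathcal B_t\setminus\mathcal R$ uniformly. Put $g(x)=\nabla\ell_i(w_t+x)-\nabla\ell_j(w_t+x)$, omitting the second term if no $j$ exists. Then
$$J=\frac{\mu\,g(x)}{\sigma\omega_{t+1}},\qquad J'=\frac{\mu\,\big(g(x)-(1-\kappa_t)g(0)\big)}{\sigma\omega_{t+1}}.$$

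* **Curvature jumps.** Their mean number is $\sigma\psi_t(x)/\mu^2$. Each draws $i\in\mathcal B_t$ with probability proportional to $\|x\|^2_{Q_{t,i}}$. Then
$$J=J'=-\frac{\mu^2q_t(x)}{\sigma\psi_t(x)}\cdot\frac{r_{t,i}(x)}{\|x\|^2_{Q_{t,i}}}.$$

Let $\Pi_t$ be the projection onto the ball $\|x\|\le D_t$. Summing over the jumps of iteration $t$, the run sets

$$X_{t+1}=\Pi_{t+1}\Big(A_tX_t+\sum J\Big),\qquad Z_{t+1}=A_tZ_t+\sum J'.\tag{9}$$

The vector $X_t$ estimates $d_t$, and $Z_t$ estimates the part of $d_t$ beyond first order. The run returns

$$\tilde w=\begin{cases}w_\tau+X_\tau&\text{if }K\mu^2\ge1,\\ w_\tau+\sum_{i\in\mathcal R}v_i+Z_\tau&\text{if }K\mu^2<1.\end{cases}\tag{10}$$

### 4.3 Analysis of the number of jumps

The feedback between noise and jumps stays bounded, whatever the number of iterations.

**Theorem 2.** *A run makes at most $129\,\bar D^2\sigma$ jumps in expectation.*

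### 4.4 Accuracy analysis

**Theorem 3.** *There is an absolute constant $C$ such that, for every $\sigma\ge1$,*

$$\mathbb E\|\tilde w-u_\tau\|\le C\,\bar D^{3/2}\,\mu\sqrt{\frac{K\mu^2+\kappa^2}{\sigma}}.$$

## 5 Implementation

We now show that a run can skip all iterations without jumps. We then remove its bias.

### 5.1 JIU: A single run

Besides the training data and the mini-batches, the cache holds the following.

1. The iterates $w_t$, the numbers $\eta_t$ and $\omega_t$, and the vectors $v_i$.
2. For each sample, the sorted list of its occurrences (iteration and position), with prefix sums of $\omega_{t+1}\eta_t/B$ and the total of $\eta_t/B$. These give $M$ and $\mu$ in time $O(\Delta n)$.
3. A balanced binary tree whose leaves are blocks of $\lceil m/B\rceil$ consecutive iterations. Each node stores the product of the $A_t$ in its range.
4. If $B>m$, the leverage scores $\pi_{t,i}=\operatorname{tr}(Q_t^+Q_{t,i})$, with prefix sums in each mini-batch. Here $Q_t^+$ is the pseudoinverse.

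Suppose that $X_t=x$ and no jump occurs in iterations $t,\dots,t'-1$. The projections are then inactive, and the means of the curvature jump counts telescope to

$$\Psi(t')=\frac\sigma{\mu^2}\Big(\omega_t^2\|x\|^2-\omega_{t'}^2\|A_{t'-1}\cdots A_tx\|^2\Big).\tag{11}$$

This function is nondecreasing. The next curvature jump occurs where it first passes an exponential random variable, and one search in the tree finds that place.

**Theorem 4 (Time and space complexity).** *The cache is built in time $O(Nm^2)$ and takes space $O(\tau m\min\{B,m\}+N+nm+m^2)$. Given $\mathcal R$, and after $O(m\Delta n)$ initial work, each run takes expected time $O(\bar D^2\sigma(m^2+\Delta n)\log N)$.*

The first two terms of the space bound are those of PrIU without rank truncation. The third is at most the size of one model per sample, which for binary regression is the size of the data.

### 5.2 JIU: Removing the bias

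A *median run* makes five independent runs. It returns the output whose distance to its second nearest neighbor, among the other four, is smallest.

Let $L=\lceil\log_2N\rceil$ and $\sigma_0=C_0L\bar D^3s$, where $s\ge1$ and $C_0$ is a large absolute constant. For $j<L$, let $W_j$ be the output of a median run with rate $2^j\sigma_0$. Let $W_L=u_\tau$, computed by retraining. JIU returns

$$\hat w=W_0+\sum_{j=1}^L2^jI_j\,(W_j'-W_{j-1}'').\tag{12}$$

Here $I_j$ is 1 with probability $2^{-j}$ and 0 otherwise, primes denote fresh copies, and all variables are independent. A summand is computed only if $I_j=1$. In particular, retraining happens with probability at most $1/N$.

**Theorem 5 (Main theorem).** *Assume (2). For every $\lambda\ge0$, every training run (3), every removed set $\mathcal R$ and every $s\ge1$,*

$$\mathbb E\,\hat w=u_\tau\qquad\text{and}\qquad\mathbb E\|\hat w-u_\tau\|^2\le\frac{\mu^2(K\mu^2+\kappa^2)}{s}.$$

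*The expected update time is $O\big(m\Delta n+s\bar D^5(m^2+\Delta n)\log^3N\big)$. The expectations are over the coins of JIU alone, and the implied constant is absolute.*

**Corollary 6.**

*(a) For every $\epsilon\in(0,1]$, JIU gives an unbiased estimate of $u_\tau$ with root mean square error at most $\epsilon$ in expected time*
$$O\big(m\Delta n+K(1+M)^9\epsilon^{-2}(m^2+\Delta n)\log^3N\big).$$

*(b) In the setting of (1), fix $\lambda>0$ and $\mathcal R$, and let each mini-batch be a uniformly random set of $B$ samples. Then*
$$\|\mathbb E(\hat w-u_\tau)\|=0\qquad\text{and}\qquad\mathbb E\|\hat w-u_\tau\|=O\Big(\frac{\rho^2+\rho/B}{\sqrt s}\Big),$$
*and the expected time is $O(m\Delta n+s(m^2+\Delta n)\log^3N)$. The constants depend only on $\lambda$.*

**Discussion.** PrIU takes time $O(\tau(r+\Delta B)m)$, where $r$ is the retained rank and $\Delta B$ is the mean number of removed samples per mini-batch. The time in part (b) depends on $\tau$ and $B$ only through $\log N$. Part (a) needs no regularization. If $m$, $\Delta n$ and $1/\epsilon$ are $N^{o(1)}$, it gives update time $N^{o(1)}$ whenever $M=o(\log N)$.

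## 6 Lower bounds

The last condition cannot be relaxed to $M=O(\log N)$. We assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms. It says that for every $\delta>0$ there is a $k$ such that $k$-SAT on $v$ variables has no bounded-error algorithm with time $O(2^{(1-\delta)v})$.

An *update scheme with accuracy $\epsilon$* preprocesses a training run. Given $\mathcal R$, it returns a vector within $\epsilon$ of $u_\tau$ with probability at least $2/3$. It may read all the training data.

**Theorem 7.** *Assume SETH, and fix $\delta>0$, $k\ge1$ and $M_0>0$. There is a constant $C$ such that no update scheme with preprocessing time $O(N^k)$ and expected update time $O(N^{1-\delta})$ achieves either of the following. Both concern binary logistic regression with one pass, $B=1$ and $m\le C\log N$.*

*(a) Accuracy $1/20$ when $\eta_t=1$ and $\Delta n=M\le C\log N$. This holds for $\lambda=0$, and also for $\lambda=1/(N\lceil\log_2N\rceil^2)$.*

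*(b) Accuracy $N^{-C}$ when $\lambda=0$, $\Delta n\le C$ and $M\le M_0$.*

**Discussion.** With polynomial preprocessing, the theorem excludes three kinds of update time.

* Part (a) with $\lambda=0$ excludes $N^{1-\delta}e^{o(M)}\operatorname{poly}(m,\Delta n,1/\epsilon)$.
* Part (a) with $\lambda>0$ has $K=O(N\log^2N)$. It therefore excludes $K^{1-\delta}\operatorname{poly}(m,\Delta n,M,\log N,1/\epsilon)$.
* Part (b) excludes $N^{1-\delta}\epsilon^{-o(1)}\operatorname{poly}(m,\Delta n)$, even for arbitrarily small constant $M$.

**Limitations.** We do not show that the constant 2 in $e^{2M}$, the exponent 2 of $1/\epsilon$, or the polynomial factors are optimal. JIU reads a few retained samples, and each jump costs about $m^2$ operations. Our upper bounds count real operations, while the lower bounds concern the usual word RAM. We have not analyzed rounding errors or run experiments.

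## 7 Conclusions

The provenance that PrIU caches can do more than replay a linearized run, because it also locates the errors of the linearization. Sampling these errors gives unbiased updates of any accuracy, without strong convexity and without a pass over the iterations. The cost is governed by the deleted mass, and under SETH it must grow exponentially with that mass. The best exponent of $1/\epsilon$ remains open.

## A Appendix

### A.1 Notations

Put $\theta_t=1-\eta_t\lambda\in(0,1]$ and $K_t=\min\{e^{D_t},1+1/\lambda\}\le K$. Put $\varepsilon_0=2\mu\sqrt{K/\sigma}$. By the choice of $t_0$, we have $\omega_{t+1}>\varepsilon_0$ for $t_0\le t<\tau$. Moreover, either $t_0=0$ or $\omega_{t_0}\le\varepsilon_0$.

We use two versions of $q_t$ that average the Hessian along a segment:

$$\begin{gathered}\bar q_t(x)=\eta_t\,x^T\Big(\lambda I+\operatorname*{avg}_{i\in\mathcal B_t}\int_0^1\nabla^2\ell_i(w_t+\alpha x)\,d\alpha\Big)x,\\ p_t(x,y)=\eta_t\|x-y\|^2_{\bar Q},\qquad\bar Q=\lambda I+\operatorname*{avg}_{i\in\mathcal B_t\setminus\mathcal R}\int_0^1\nabla^2\ell_i\big(w_t+y+\alpha(x-y)\big)\,d\alpha.\end{gathered}$$

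The first-order trajectory is given by $h_0=0$ and $h_{t+1}=A_th_t+c_t$, where $c_t=(1-\kappa_t)b_t(0)$.

### A.2 Proof preliminaries

**Lemma 8.** *Let $\|x\|,\|y\|\le D_t$. Then:*

*(a) $q_t(x)\le\bar D\,\bar q_t(x)$.*

*(b) $\|r_{t,i}(x)-r_{t,i}(y)\|\le\frac{K_t}2\|x-y\|_{Q_{t,i}}\big(\|x\|_{Q_{t,i}}+\|y\|_{Q_{t,i}}\big)$.*

*(c) $\eta_t\operatorname{avg}_{i\in\mathcal B_t}\|r_{t,i}(x)\|^2/\|x\|^2_{Q_{t,i}}\le\frac K2\bar q_t(x)$, where $0/0=0$.*

*Proof.* By (2) and Grönwall's inequality,

$$e^{-\|v\|}\nabla^2\ell_i(w)\preceq\nabla^2\ell_i(w+v)\preceq e^{\|v\|}\nabla^2\ell_i(w).\tag{13}$$

Part (a) follows because $\int_0^1e^{-\alpha D}d\alpha\ge1/(1+D)$.

For $\|v\|\le D_t$ we have $\nabla^2\ell_i(w_t+v)\preceq K_tQ_{t,i}$. This follows from (13) and, when $\lambda>0$, from $I\preceq Q_{t,i}/\lambda$. Polarizing (2) gives

$$\|\nabla^3\ell_i(w)[z,e,\cdot]\|\le\|z\|_{\nabla^2\ell_i(w)}\|e\|_{\nabla^2\ell_i(w)}.$$

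With $z_\alpha=y+\alpha(x-y)$,

$$r_{t,i}(x)-r_{t,i}(y)=\int_0^1\!\!\int_0^1\nabla^3\ell_i(w_t+\alpha'z_\alpha)[z_\alpha,x-y,\cdot]\,d\alpha'\,d\alpha.$$

The integrand has norm at most $K_t\|z_\alpha\|_{Q_{t,i}}\|x-y\|_{Q_{t,i}}$. Convexity of the seminorm gives (b).

Taylor's formula and (2) also give $\|r_{t,i}(x)\|\le\int_0^1x^T\nabla^2\ell_i(w_t+\alpha x)x\,d\alpha$. Part (b) with $y=0$ gives $\|r_{t,i}(x)\|\le\frac K2\|x\|^2_{Q_{t,i}}$. Multiplying the two bounds and averaging gives (c). ∎

**Lemma 9.** *(a) We have $0\preceq A_t\preceq\theta_tI$ and $\|b_t(x)\|\le2a_t$. The map $F_t$ is $\theta_t$-Lipschitz, and $b_t$ is $a_t$-Lipschitz.*

*(b) For $\|x\|,\|y\|\le D_t$,*

$$\begin{gathered}\|F_t(x)-F_t(y)\|^2\le(1-\eta_t\lambda/2)\|x-y\|^2-\tfrac12p_t(x,y),\\ q_t(x-y)\le K_t\,p_t(x,y)+a_t\|x-y\|^2,\qquad\bar q_t(x)\le p_t(x,0)+a_t\|x\|^2.\end{gathered}$$

*(c) $\frac12\omega_{t+1}^2q_t(x)\le\psi_t(x)\le2\omega_{t+1}^2q_t(x)$.*

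*Proof.* Put $e=x-y$. By (3), $F_t(x)-F_t(y)=(I-\eta_t\bar Q)e$. Both $Q_t$ and $\bar Q$ lie between $\lambda I$ and $I/\eta_t$. A difference of two matrices between $0$ and $I$ has norm at most 1. Together with (2), these facts give (a).

A matrix between $0$ and $I$ dominates its square. Hence $\|F_t(x)-F_t(y)\|^2\le\|e\|^2-p_t(x,y)$. Since $p_t(x,y)\ge\eta_t\lambda\|e\|^2$, the first inequality of (b) follows.

The Hessians of removed samples contribute at most $(k_t/B)I$ to $Q_t$. The rest of $Q_t$ is at most $e^{D_t}\bar Q$ by (13). If $\lambda>0$, it is also at most $(1+\lambda)I\preceq(1+1/\lambda)\bar Q$. This gives the second inequality. The third follows from the same split, with no need for (13).

For (c), use $\|x\|^2-2q_t(x)\le\|A_tx\|^2\le\|x\|^2-q_t(x)$, together with $(1-\eta_t\lambda/2)\omega_{t+1}^2\le\omega_t^2\le\omega_{t+1}^2$ and $q_t(x)\ge\eta_t\lambda\|x\|^2$. ∎

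**Discount factors.** Bernoulli's inequality and Lemma 9(a) give

$$\theta_t\omega_{t+1}\le\omega_t,\qquad\omega_{t+1}\le\tfrac87\omega_t,\qquad(1-\tfrac{\eta_t\lambda}2)\,\omega_{t+1}^j\le\omega_t^j\ \ (j=2,4),\qquad\|P_t\|\le\omega_t^8.\tag{14}$$

Also, $\|d_{t+1}\|\le\theta_t\|d_t\|+2a_t$, and $h_t$ satisfies the same recursion. Since $a_t\le\eta_t$, induction gives $\|d_t\|\le2\min\{M,1/\lambda\}$. Multiplying the recursion by $\omega_{t+1}$ gives

$$\omega_t\|d_t\|\le2\mu,\qquad\omega_t\|h_t\|\le2\mu.\tag{15}$$

Thus $\|d_t\|\le D_t$. By (14), any $x$ with $\|x\|\le D_t$ satisfies

$$\omega_{t+1}\|x\|\le3\mu,\qquad\|A_tx\|\le D_{t+1}.\tag{16}$$

In particular, the projection in (9) is inactive in an iteration without jumps.

**First-order contributions.** We claim that

$$h_\tau=\sum_{i\in\mathcal R}v_i.\tag{17}$$

Suppose $B\ge2$ and $k_t\ge1$. Let $g_1$ and $g_2$ be the average gradients at $w_t$ of the removed and the retained samples of $\mathcal B_t$. Iteration $t$ contributes to $\sum_{i\in\mathcal R}v_i$ the vector

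$$a_tP_{t+1}\Big(g_1-\frac{(k_t-1)g_1+(B-k_t)g_2}{B-1}\Big)=(1-\kappa_t)\,a_tP_{t+1}(g_1-g_2)=P_{t+1}c_t.$$

If $B=1$ or $k_t=0$, the contribution is $P_{t+1}c_t$ by inspection. Summing over $t$ proves (17).

**Moments of the jumps.** A sum of $\operatorname{Poisson}(z)$ independent copies of $J$ has mean $z\,\mathbb EJ$ and total variance $z\,\mathbb E\|J\|^2$. A curvature jump picks $i$ with probability $\eta_t\|x\|^2_{Q_{t,i}}/(Bq_t(x))$. If this probability is zero, then $r_{t,i}(x)=0$ by Lemma 8(b). Likewise $r_t(x)=0$ if $\psi_t(x)=0$. Hence

$$\sum J=(r_t+b_t)(X_t)+\xi_t,\qquad\sum J'=(r_t+b_t)(X_t)-c_t+\xi_t',$$

where $\xi_t$ and $\xi_t'$ have mean zero given the past.

By Lemmas 8(c) and 9(c), the variance due to curvature jumps is

$$\frac{\mu^2q_t(x)}{\sigma\psi_t(x)}\;\eta_t\operatorname*{avg}_{i\in\mathcal B_t}\frac{\|r_{t,i}(x)\|^2}{\|x\|^2_{Q_{t,i}}}\le\frac{K\mu^2\bar q_t(x)}{\sigma\omega_{t+1}^2}.$$

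In a deletion jump, $g$ is 1-Lipschitz and has norm at most 2. Writing $\mathbb E_t$ for expectation given the past, we obtain

$$\mathbb E_t\|\xi_t\|^2\le\frac{4\mu a_t}{\sigma\omega_{t+1}}+\frac{K\mu^2\bar q_t(X_t)}{\sigma\omega_{t+1}^2},\qquad\mathbb E_t\|\xi'_t\|^2\le\frac{\mu a_t(\|X_t\|+2\kappa_t)^2}{\sigma\omega_{t+1}}+\frac{K\mu^2\bar q_t(X_t)}{\sigma\omega_{t+1}^2}.\tag{18}$$

For the lower bounds we use the following known result.

**Lemma 10 (Rubinstein).** *Assume SETH. For all $\delta>0$ and $k\ge1$ there are $c,\gamma>0$ for which the following is impossible. An algorithm preprocesses $\nu$ vectors $\mathcal A\subseteq\{0,1\}^d$, with $d\le c\log\nu$, and an integer $\vartheta\in[0,d]$, in time $O(\nu^k)$. Given $z\in\{0,1\}^d$, it then distinguishes*

$$\max_{v\in\mathcal A}\langle v,z\rangle\ge\vartheta\qquad\text{from}\qquad\max_{v\in\mathcal A}\langle v,z\rangle\le\vartheta-\gamma\log\nu$$

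*with probability $2/3$, in expected time $O(\nu^{1-\delta})$.*

The proof of Theorem 4.1 in [23] establishes the offline version. For every $\delta'>0$ there are $c,\gamma$ such that this gap problem, with the maximum taken over pairs from two sets of $\nu'$ vectors, cannot be solved in time $O(\nu'^{\,2-\delta'})$. To pass to the form above, split one set into groups of size $\nu=\nu'^{\,1/(2k)}$. Preprocess each group, and query it $O(\log\nu')$ times with each vector of the other set. This takes time $O(\nu'^{\,3/2}+\nu'^{\,2-\delta/(2k)})$ up to a logarithmic factor.

### A.3 Main results and proofs

#### Proof of Theorem 1

Let $w_0=0$. Let $\phi_i=1$ for the retained samples and $\phi_i=-1$ for the removed one. No mini-batch is emptied, and $u_1=f(0)=1/2$.

PrIU replaces $f$ by the linear piece of its interpolant at the margin $a$ seen in the original training. This piece has value $f(a)+O((\Delta x)^2)$ at $a$ and slope $f'(a)+O(\Delta x)$. So the first iterate of PrIU is $1/2+O((\Delta x)^2)$.

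If the removed sample is not in $\mathcal B_0$, then $w_1=1/2$, and the error after the second step is $O((\Delta x)^2)$. Otherwise $w_1=0$, which happens with probability $2/n$. The second step of PrIU then uses $f(0)+f'(0)/2+O(\Delta x)=3/8+O(\Delta x)$ in place of $f(1/2)$. Hence

$$\mathbb E\big(\mathbf w_{RU}^{(2)}-\mathbf w_{LU}^{(2)}\big)=\frac2n\Big(f(\tfrac12)-\frac38\Big)+O(n^{-2}).$$

Since $f(1/2)>0.37754$, this exceeds $1/(200n)$ for large $n$. ∎

#### Proof of Theorem 2

Let $\|x\|\le D_t$. Since $\|F_t(0)\|\le2a_t$, Lemma 9(a) gives

$$\|F_t(x)\|^2\le\|F_t(x)-F_t(0)\|^2+4a_t\theta_t\|x\|+4a_t^2.$$

Multiply by $\omega_{t+1}^2$ and apply Lemma 9(b) and (14). We have $\omega_{t+1}\theta_t\|x\|\le2\mu$, $\omega_{t+1}a_t\le\mu$ and $\omega_{t+1}\|x\|^2\le3\mu D$. Therefore

$$\omega_{t+1}^2\|F_t(x)\|^2\le\omega_t^2\|x\|^2-\tfrac12\omega_{t+1}^2\bar q_t(x)+12\bar D\mu\,\omega_{t+1}a_t.\tag{19}$$

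Let $S=\sum_{t\ge t_0}\omega_{t+1}^2\mathbb E\,\bar q_t(X_t)$. It is finite because $\|X_t\|\le D$. Projection does not increase the norm, so $\mathbb E_t\|X_{t+1}\|^2\le\|F_t(X_t)\|^2+\mathbb E_t\|\xi_t\|^2$. Sum (19) over $t\ge t_0$, and use (18), $X_{t_0}=0$ and $\omega_{t+1}>\varepsilon_0$:

$$\frac S2\le12\bar D\mu^2+\frac{4\mu^2}\sigma+\frac{K\mu^2}{\sigma\varepsilon_0^2}\,S\le16\bar D\mu^2+\frac S4.$$

Thus $S\le64\bar D\mu^2$. Summing (19) along $d_t$ from $t=0$ gives $\sum_t\omega_{t+1}^2\bar q_t(d_t)\le24\bar D\mu^2$. By Lemma 8(a),

$$\sum_{t\ge t_0}\omega_{t+1}^2\mathbb E\,q_t(X_t)\le64\bar D^2\mu^2,\qquad\sum_t\omega_{t+1}^2q_t(d_t)\le24\bar D^2\mu^2.\tag{20}$$

The expected number of deletion jumps is at most $\sigma$. By Lemma 9(c) and (20), the expected number of curvature jumps is at most $128\bar D^2\sigma$. ∎

#### Proof of Theorem 3

All sums below are over $t_0\le t<\tau$. Let $e_t=X_t-d_t$. The ball of radius $D_{t+1}$ contains $d_{t+1}$, so projection does not increase the error. Lemma 9(b) and (14) give

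$$\omega_{t+1}^4\mathbb E\|e_{t+1}\|^2\le\omega_t^4\mathbb E\|e_t\|^2-\tfrac12\omega_{t+1}^4\mathbb E\,p_t(X_t,d_t)+\omega_{t+1}^4\mathbb E\|\xi_t\|^2.$$

The initial term $\omega_{t_0}^4\|d_{t_0}\|^2$ vanishes if $t_0=0$. Otherwise, by (15), it is at most $4\mu^2\varepsilon_0^2=16K\mu^4/\sigma$. By (18), the noise terms sum to at most $(4\mu^2+K\mu^2S)/\sigma$. Hence

$$\max_{t_0\le t\le\tau}\omega_t^4\mathbb E\|e_t\|^2\le U,\qquad\sum\omega_{t+1}^4\mathbb E\,p_t(X_t,d_t)\le2U,\qquad U=\frac{4\mu^2+80\bar DK\mu^4}\sigma.\tag{21}$$

If $K\mu^2\ge1$, then $\mathbb E\|\tilde w-u_\tau\|^2\le U\le84\bar DK\mu^4/\sigma$, and the theorem follows.

Now suppose $K\mu^2<1$. Then $\mu<1$ and $U\le84\bar D\mu^2/\sigma$. If $\omega_t\ge\mu$, then $D_t\le2$ and $K_t\le e^2$. If $\omega_t<\mu$, then $K_t\le K<\mu^{-2}<\omega_t^{-2}$. Together with (14) and (21), this gives

$$K_t\le10\,\omega_{t+1}^{-2},\qquad\omega_{t+1}^4\mathbb E\|e_t\|^2\le2U.\tag{22}$$

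By (17), $\tilde w-u_\tau=h_\tau+Z_\tau-d_\tau$. Unrolling the recursions of these three vectors gives

$$\begin{aligned}\tilde w-u_\tau={}&P_{t_0}(h_{t_0}-d_{t_0})+\sum P_{t+1}\xi'_t\\&+\sum P_{t+1}\big(b_t(X_t)-b_t(d_t)\big)+\sum P_{t+1}\big(r_t(X_t)-r_t(d_t)\big).\end{aligned}$$

We bound the four terms using $\|P_t\|\le\omega_t^8$ and $\omega_t\le1$.

*First term.* It vanishes if $t_0=0$. Otherwise, by (15), its norm is at most $4\mu\varepsilon_0=8\mu^2\sqrt{K/\sigma}$.

*Second term.* Its summands are martingale differences. By (16), (18) and the bound on $S$, its second moment is at most

$$\sum\omega_{t+1}^{16}\,\mathbb E\|\xi_t'\|^2\le\frac{18\mu^4+8\mu^2\kappa^2+64\bar DK\mu^4}{\sigma}.$$

*Third term.* By Lemma 9(a) and (22), its expected norm is at most

$$\sum\omega_{t+1}^8a_t\,\mathbb E\|e_t\|\le\mu\sqrt{2U}=O\big(\bar D^{1/2}\mu^2/\sqrt\sigma\big).$$

*Fourth term.* Lemma 8(b) and Cauchy–Schwarz over the mini-batch give

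$$\|r_t(X_t)-r_t(d_t)\|\le\frac{K_t}2\sqrt{q_t(e_t)}\Big(\sqrt{q_t(X_t)}+\sqrt{q_t(d_t)}\Big).$$

By Lemma 9(b), (21) and (22),

$$\sum\omega_{t+1}^{10}\,\mathbb E\,q_t(e_t)\le20U+2\mu U\le22U.$$

We have $\omega_{t+1}^8K_t/2\le5\,\omega_{t+1}^5\cdot\omega_{t+1}$. Apply Cauchy–Schwarz over $t$ and the randomness, and use (20). The expected norm of the fourth term is then at most

$$5\sqrt{22U}\,\big(8+\sqrt{24}\big)\bar D\mu=O\big(\bar D^{3/2}\mu^2/\sqrt\sigma\big).$$

Since $K\ge1$, adding the four bounds proves the theorem. ∎

#### Proof of Theorem 4

*Building the cache.* Applying $A_t$ to a vector takes time $O(Bm)$. So all leaf products take time $O(Nm^2)$. There are at most $\tau/\lceil m/B\rceil\le\min\{\tau,N/m\}$ internal nodes, and each takes time $O(m^3)$ and space $m^2$. A backward pass with $P_t=P_{t+1}A_t$ computes all $v_i$ in time $O(Nm^2)$. If $B>m$, the leverage scores of one mini-batch take time $O(m^3+Bm^2)=O(Bm^2)$. The lists and scores take space $O(N)$. This gives the stated time and space.

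Note that stepping a vector through one block, one iteration at a time, takes time $O(m^2)$. If $B\le m$ we use the samples. If $B>m$ the block is a single iteration, whose matrix is stored.

*Deletion jumps.* Let $\mu_i$ be the total of $\omega_{t+1}\eta_t/B$ in the list of sample $i$. Draw $\operatorname{Poisson}(\sigma)$ independent pairs $(i,t)$. For each, choose $i\in\mathcal R$ with probability $\mu_i/\mu$, and then choose $t$ from its list in proportion to $\omega_{t+1}\eta_t$. Discard the pairs with $t<t_0$, and keep the others in a search tree keyed by $t$. By Poisson splitting, they have the required law.

At such an iteration, binary searches in the $\Delta n$ lists give the positions of $\mathcal B_t\cap\mathcal R$. Sorting these positions gives $\kappa_t$ and a uniform retained sample $j$, in total time $O(\Delta n\log N)$.

*Locating curvature jumps.* From the state $(t,x)$, draw $E\sim\operatorname{Exp}(1)$ and find the first $t'$ with $\Psi(t'+1)>E$, where $\Psi$ is given by (11). To do this, step to the end of the current block. Cover the later blocks by $O(\log N)$ tree nodes, and apply their matrices in order until the threshold would be passed. Descend into that node, and step through the leaf reached. The search takes time $O(m^2\log N)$.

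Regard $E$ as the first point of a unit-rate Poisson process, and assign to iteration $j$ the points in $[\Psi(j),\Psi(j+1))$. There are three cases.

* A deletion jump occurs before $t'$, or one remains and $t'$ does not exist. We advance to the first such iteration, which has no curvature jump.
* Otherwise, if $t'$ exists, we advance to $t'$. It has $1+\operatorname{Poisson}(\Psi(t'+1)-E)$ curvature jumps, as well as its deletion jumps.
* Otherwise we advance to $\tau$.

After processing an iteration we draw a fresh $E$. This reproduces the law of (9). The tree also transports $Z_t$ in time $O(m^2\log N)$. Poisson variables are generated by summing exponentials, in time linear in one plus their value.

*Choosing the sample of a curvature jump.* If $B\le m$, compute all $\|x\|^2_{Q_{t,i}}$ directly. Suppose $B>m$. The range of $Q_{t,i}$ lies in that of $Q_t$, so $\|x\|^2_{Q_{t,i}}\le\pi_{t,i}\|x\|^2_{Q_t}$. Also $\sum_i\pi_{t,i}=B\operatorname{rank}Q_t$. Propose $i$ in proportion to $\pi_{t,i}$, and accept it with probability $\|x\|^2_{Q_{t,i}}/(\pi_{t,i}\|x\|^2_{Q_t})$. The accepted sample has the required law. Each trial takes time $O(m+\log N)$ and succeeds with probability $1/\operatorname{rank}Q_t\ge1/m$.

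So each jump takes expected time $O((m^2+\Delta n)\log N)$. We find $t_0$ by binary search, and compute $\sum_{i\in\mathcal R}v_i$ once. Theorem 2 now gives the time bound. ∎

#### Proof of Theorem 5

Let $\zeta$ be the bound of Theorem 3, and consider a median run. Suppose three of its five outputs lie within $z$ of $u_\tau$. Then the selected output has two others within distance $2z$. Two triples among five outputs must intersect, so the selected output is within $3z$ of $u_\tau$.

By Markov's inequality and independence, the error therefore exceeds $3z$ with probability at most $10(\zeta/z)^3$. Integrating, the mean squared error is at most $189\zeta^2$. Hence, for all $j\le L$,

$$\mathbb E\|W_j-u_\tau\|^2\le2^{-j}\Theta,\qquad\Theta=\frac{189\,C^2\bar D^3\mu^2(K\mu^2+\kappa^2)}{\sigma_0}.$$

The expectation of (12) telescopes to $\mathbb EW_L=u_\tau$. Its summands are independent, so

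$$\mathbb E\|\hat w-u_\tau\|^2\le\Theta+\sum_{j=1}^L2^j\,\mathbb E\|W'_j-W''_{j-1}\|^2\le(1+6L)\Theta\le7L\Theta.$$

Taking $C_0=\max\{1,\,7\cdot189\,C^2\}$ gives the stated error bound.

By Theorem 4, the runs in each of the $L+1$ summands contribute expected time $O(\bar D^2\sigma_0(m^2+\Delta n)\log N)$. Retraining contributes $2^{-L}O(Nm)=O(m)$. Substituting $\sigma_0$ gives the time bound. ∎

#### Proof of Corollary 6

For (a), take $s=2K(1+M)^4/\epsilon^2$ and use $\mu\le M$, $\kappa\le1$ and $D\le2M$.

For (b), Theorem 5 applies to each fixed sequence of mini-batches. So the bias is zero, and

$$\mathbb E\|\hat w-u_\tau\|\le\frac{\sqrt{1+1/\lambda}\;\mathbb E\mu^2+\mathbb E[\mu\kappa]}{\sqrt s}.$$

Put $\Lambda=\sum_t\omega_{t+1}\eta_t=\frac8\lambda\sum_t(\omega_{t+1}-\omega_t)\le8/\lambda$. The variable $k_t$ is hypergeometric, so $\mathbb E\binom{k_t}j\le\binom Bj\rho^j$. By Cauchy–Schwarz,

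$$\mathbb E\mu^2\le\Lambda^2\,\mathbb E(k_t/B)^2\le\Lambda^2(\rho^2+\rho/B).$$

If $k_t\ge2$, then $\kappa_t\le k_t/B\le\frac{k_t-2}{B-2}+\frac2B$, where the first fraction is omitted for $B=2$. It follows that $\mathbb E[\kappa_t^2k_t/B]\le\rho^3+2\rho^2/B$. Hence

$$\mathbb E[\mu\kappa]\le\big(\mathbb E\mu\cdot\mathbb E[\mu\kappa^2]\big)^{1/2}\le\Lambda\big(\rho^4+2\rho^3/B\big)^{1/2}\le\Lambda(\rho^2+\rho/B).$$

The time bound follows from $D\le2/\lambda$. ∎

#### Proof of Theorem 7

We reduce from the problem of Lemma 10, with parameters $\delta/2$ and $k+1$. After padding with zeros and decreasing $\gamma$, we may assume that $d=\Theta(\log\nu)$ is a perfect square and that the gap is at least $\gamma d$. Throughout, $\nu$ is large.

*The training run.* Write the parameters as $(p,o,b)\in\mathbb R^d\times\mathbb R\times\mathbb R$. Split the $d$ coordinates into $G=O(1)$ groups, each of size at most $\frac14\log_2\nu$. Let $\ell=O(\log\nu)$ be a positive integer, and let $\alpha,\alpha'\in(0,1]$. The single pass has two phases.

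1. For each group and each $0/1$ vector $\pi$ supported on it, there are $\ell$ *selector* samples with $\phi=\frac12(\pi/\sqrt d,\,1,\,0)$. Their learning rate is $\alpha$. Their number is $N_1\le G\ell\nu^{1/4}$.
2. For each $v\in\mathcal A$, there is one *test* sample with $\phi=\frac12(v/\sqrt d,\,0,\,1)$. Its learning rate is $\alpha'$.

Thus $N=N_1+\nu=\Theta(\nu)$, $m=d+2$, and $\|\phi\|\le1/\sqrt2$ for every sample. Training starts from

$$p_0=-\frac\alpha{2\sqrt d}\sum_{\text{selectors}}\pi,\qquad o_0=-8\nu,$$

and a value $b_0=O(\log\nu)$ chosen below. To ask the query $z$, remove the $G\ell$ selectors that correspond to the restrictions of $z$ to the groups. Then $\Delta n=G\ell$ and $M=\alpha G\ell$.

Consider retraining with $\lambda\le1/(\nu\log_2^2\nu)$. During the first phase, $\|p\|\le N_1\le\nu$ and $o\le-3\nu$. Every selector therefore has margin at most $-\nu$, and its value of $f$ lies in $[1-e^{-\nu},1]$. At the end of this phase, $(p,b)$ is within

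$$N_1e^{-\nu}+\lambda N_1(N_1+|b_0|)\tag{23}$$

of the point $\bar w=(-\alpha\ell z/(2\sqrt d),\,b_0)$. This distance tends to zero. The coordinate $o$ plays no role in the second phase. At $\bar w$, the test sample of $v$ has margin

$$\frac{b_0}2-\frac{\alpha\ell}{4d}\langle v,z\rangle.\tag{24}$$

*Part (a).* Take $\alpha=\alpha'=1$, $\ell=\lceil(4/\gamma)\ln(100\nu)\rceil$ and $b_0=\ell\vartheta/(2d)$. The margin (24) is then $\ell(\vartheta-\langle v,z\rangle)/(4d)$.

Let $\Sigma$ be the running sum of the values of $f$ in the second phase. Unroll (3), and note that $\lambda\nu\|\bar w\|\to0$. This shows that $(p,b)$ stays within $\Sigma/\sqrt2+o(1)$ of $\bar w$. So, while $\Sigma\le1$, each margin is within 1 of (24). It also shows that at the end

$$b-b_0=(1-o(1))\,\Sigma/2+o(1).$$

Suppose all inner products are at most $\vartheta-\gamma d$. By induction, each value of $f$ is at most $e^{1-\gamma\ell/4}\le e/(100\nu)$, so $\Sigma<0.03$ throughout. Suppose instead that some inner product is at least $\vartheta$. Then either $\Sigma>1$ before that sample is reached, or the sample contributes at least $f(1)>1/4$.

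So $b-b_0\le0.015+o(1)$ in the first case, and $b-b_0\ge0.125-o(1)$ in the second. One update with accuracy $1/20$ distinguishes them. This contradicts Lemma 10.

*Part (b).* Take $\lambda=0$, $\ell=1$, and a positive rational constant $\alpha\le\min\{1,M_0/G\}$. Take $\alpha'=\nu^{-C_1}$ for a large integer $C_1$, and put $\chi=\alpha/(4d)$. For each $i=0,\dots,d$, preprocess the instance with $b_0=2\chi i$.

Let $\nu_j$ be the number of $v\in\mathcal A$ with $\langle v,z\rangle=j$. In the second phase the parameters move by at most $\nu\alpha'$, and $f$ is 1-Lipschitz. By (23) and (24), instance $i$ ends with

$$b-b_0=\frac{\alpha'}2\,\Sigma_i+O(\nu^2\alpha'^2),\qquad\Sigma_i=\sum_{j=0}^d\nu_j\,f\big(\chi(i-j)\big)=\sum_{j=0}^d\frac{\nu_j\zeta_j}{\zeta_i+\zeta_j},$$

where $\zeta_j=e^{\chi j}\in[1,2]$. Updates with accuracy $\alpha'^2$ therefore give every $\Sigma_i$ to within $O(\nu^2\alpha')$.

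The Cauchy matrix $\big(1/(\zeta_i+\zeta_j)\big)_{i,j}$ has an inverse with entries

$$\frac{\prod_l(\zeta_i+\zeta_l)(\zeta_j+\zeta_l)}{(\zeta_i+\zeta_j)\prod_{l\ne i}(\zeta_i-\zeta_l)\prod_{l\ne j}(\zeta_j-\zeta_l)}.$$

Since $|\zeta_j-\zeta_l|\ge\chi|j-l|$,

$$\prod_{l\ne j}|\zeta_j-\zeta_l|\ge\chi^d\,j!\,(d-j)!\ge\frac{\chi^d\,d!}{2^d}\ge\Big(\frac\alpha{8e}\Big)^d.$$

The entries of the inverse are thus at most $4^{2d+2}(8e/\alpha)^{2d}=\nu^{O(1)}$ in absolute value, with an exponent that does not depend on $C_1$. For large $C_1$, applying the inverse with $O(\log\nu)$ bits of precision and rounding recovers every $\nu_j$. This determines $\max_v\langle v,z\rangle$.

Repeating each of the $d+1$ instances independently $O(\log d)$ times and taking medians makes all the estimates correct with probability at least $2/3$. The total query time is $O(\nu^{1-\delta/2})$, which again contradicts Lemma 10. ∎
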